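# The Error Exponent of Penalized Logistic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ minimize the empirical logistic risk plus the penalty $\lambda\|f\|^2$ over a Hilbert space $\mathcal H$ of functions. Assume that the regression function $\eta$ is continuous, with $0<|\eta|<1$, on the support of the design. First, let $\mathcal H$ be a Sobolev space of integer order $s>d/2$, $s\ge2$, and let the design have a continuous positive density on a compact set with $C^1$ boundary inside the domain. We prove that the expected excess risk of $\mathrm{sign}(\hat f_n)$ equals
$$\exp\{-(\beta+o(1))\,n\lambda^{d/2s}\}$$
as $\lambda\to0$ and $n\lambda^{d/2s}/\log n\to\infty$. The constant $\beta\in(0,\infty)$ is the value of an entropy minimization problem. Second, for a general kernel, under approximation and sample size conditions, we give upper and lower bounds on the probability of a nonzero excess risk in terms of a regularized Christoffel function. As $\lambda\to0$, both results improve the exponent of Koltchinskii and Beznosova by an unbounded factor. Neither requires the minimizer of the logistic risk to belong to $\mathcal H$.

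## 1 Introduction

Let $S$ be a compact metric space, and let $(X_i,Y_i)$, $i\le n$, be independent observations from a distribution $P$ on $S\times\{-1,1\}$. We write $\Pi$ for the law of $X_1$, $T$ for its support, and $\eta(x)=\mathbb E(Y_1|X_1=x)$. Let $\mathcal H$ be a Hilbert space of functions that is dense in $C(S)$ and has a continuous reproducing kernel. Our main example is the Sobolev space $\mathcal H^s(S)$, $s>d/2$, on a compact domain $S\subset\mathbb R^d$ with smooth boundary, with inner product
$$\langle f,g\rangle=\sum_{|\alpha|\le s}\int_S D^\alpha f\,D^\alpha g\,dx .$$

We study the estimator
$$\hat f_n=\mathop{\rm argmin}_{f\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\lambda\|f\|^2\Big\},\qquad \ell(t)=\log(1+e^{-t}).$$
Logarithms are natural; another base only rescales $\lambda$. Over all measurable functions, the expected loss is minimized by $f_*=\log\frac{1+\eta}{1-\eta}$. Equivalently, $\eta=\theta(f_*)$ with $\theta(t)=\tanh(t/2)$. The misclassification probability of $\mathrm{sign}(\hat f_n)$ exceeds the Bayes risk by
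$$\mathcal E_n=\int_{\{\mathrm{sign}\hat f_n\ne\mathrm{sign}\,\eta\}}|\eta|\,d\Pi .$$
Throughout we assume:

**(a)** $\eta$ is continuous on $T$, and $0<|\eta|<1$ on $T$.

Thus $\delta:=\min_T|\eta|>0$ and $F:=\max_T|f_*|<\infty$.

Audibert and Tsybakov [2] found that such a hard margin allows plug-in rules to converge exponentially fast. Koltchinskii and Beznosova [13] proved the same for $\hat f_n$. They assume that $\eta$ is Lipschitz, that $f_*\in\mathcal H$, and that the unit ball of $\mathcal H$ has uniform $L_2$-entropy at most $(A/\varepsilon)^\rho$ with $\rho<2$. For $\lambda$ between $(A^\rho/n)^{2/(2+\rho)}$ and a small constant, they bound $\mathbb E\mathcal E_n$ by an exponential whose exponent is at most of order $n\lambda$.

Later work treated other losses and algorithms. Pillaud-Vivien, Rudi and Bach [19] consider the square loss. They assume that the penalized population solution has the correct sign, and verify this when $\eta\in\mathcal H$. Nitanda and Suzuki [17] obtain an exponent of order $n\lambda^2$ for stochastic gradient descent with smooth losses when $f_*\in\mathcal H$. Cabannes, Bach and Rudi [5] handle kernel ridge regression under source and interpolation conditions. Vigogna et al. [21] treat multiclass problems, assuming uniform convergence of the population solution, and Cabannes and Vigogna [6] treat the hinge loss. All of these are upper bounds on the error. The lower bounds of [12] and [10] select an unfavorable distribution for each learning rule, so they do not give the exponent of $\hat f_n$ at a given $P$.

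Our aim is to find this exponent. For Sobolev spaces and regular designs we determine it, including the leading constant as $\lambda\to0$, with no condition on $\eta$ other than (a). For general kernels we bound it from both sides under additional conditions. We know of no published result of either kind.

## 2 Main Results

The first theorem uses two more assumptions.

**(b)** $\mathcal H=\mathcal H^s(S)$ with an integer $s>d/2$, $s\ge2$.

**(c)** $T$ lies in the interior of $S$ and is the closure of an open set with $C^1$ boundary, not necessarily connected. The measure $\Pi$ has a density $p$ that is continuous and positive on $T$.

Put $h=\lambda^{1/2s}$. The proof will show that the cheapest way to cause a mistake is to rearrange the positions and labels of the observations at scale $h$ around one point. The constant in the exponent is the cost of doing so, which we now define.

Call a set $\Gamma$ *admissible* at $x\in T$ if $\Gamma=\mathbb R^d$, or if $x\in\partial T$ and $\Gamma=\{\xi:\xi\cdot\mathbf n(x)\le t\}$ for some $t\ge0$. Here $\mathbf n(x)$ is the outer unit normal. Write $\nabla^ju=(D^\alpha u)_{|\alpha|=j}$. Let $V(\Gamma)$ be the Hilbert space of functions $u\in\mathcal H^s_{\rm loc}(\mathbb R^d)$ with
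$$\|u\|_V^2:=\int_\Gamma u^2+\int_{\mathbb R^d}|\nabla^su|^2<\infty .$$
Let $m$ be the measure on $\mathbb R^d\times\{-1,1\}$ given by
$$m(d\xi,\{y\})=m_y\,I_\Gamma(\xi)\,d\xi,\qquad m_y=p(x)\frac{1+y\eta(x)}2 .$$
For a Radon measure $\nu=q\,m$ put
$$\mathrm{Ent}(\nu)=\int\Phi(q)\,dm,\qquad\Phi(q)=q\log q-q+1,$$
and put $\mathrm{Ent}(\nu)=\infty$ if $\nu\not\ll m$. We call $u\in V(\Gamma)$ a *response* to $\nu$ if
$$\int\big(y-\theta(f_*(x)+u(\xi))\big)v(\xi)\,\nu(d\xi,dy)=4\int\nabla^su\cdot\nabla^sv\qquad\forall v\in C_c^\infty(\mathbb R^d).\tag{1}$$
Finally, define
$$J(x,\Gamma)=\inf\big\{\mathrm{Ent}(\nu):\ \nu\text{ has a response }u\text{ with }\eta(x)(f_*(x)+u(0))\le0\big\},$$
$$\beta=\inf\{J(x,\Gamma):\ x\in T,\ \Gamma\text{ admissible at }x\}.$$

Let $\omega$ be a concave modulus of continuity of $f_*$ on $T$. Every continuous function on a compact set has one.

**Theorem 1.** *Assume (a), (b) and (c).*

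*(i) For every $\gamma>0$ there are $K,\lambda^+>0$ such that, for all $n\ge2$ and all $\lambda\in[K(\log n/n)^{2s/d},\lambda^+]$,*
$$\exp\{-(\beta+\gamma)n\lambda^{d/2s}\}\le\mathbb E\,\mathcal E_n\le\mathbb P\{\mathcal E_n>0\}\le\exp\{-(\beta-\gamma)n\lambda^{d/2s}\}.$$

*(ii) There are $c,C>0$, depending only on $S,s,T,F,\min_Tp$ and $\max_Tp$, such that $c\delta^2\le\beta\le C\delta^2$. Moreover, if $h+\omega(h)\le c\delta$, then for all $n$*
$$\mathbb P\{\mathcal E_n>0\}\le Ch^{-d}\exp\{-cn\delta^2h^d\}.$$

In this setting the theorem improves [13] in three ways. The exponent $n\lambda$ is replaced by the larger and asymptotically exact $\beta n\lambda^{d/2s}$. Continuity replaces both the Lipschitz condition and the condition $f_*\in\mathcal H$. The lower limit on $\lambda$ drops from $n^{-2s/(2s+d)}$ to $(\log n/n)^{2s/d}$. At the new limit, (i) shows that the excess risk is only polynomially small, so the theorem covers the whole passage from exponential to polynomial rates.

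We now drop (b) and (c). Put $w=1-\eta^2$ and
$$\|u\|_\lambda^2=\Pi(wu^2)+\lambda\|u\|^2,\qquad|u|_\eta=\sup_T|u/\eta|,\qquad L_\lambda(x)=\sup_{u\ne0}\frac{u(x)^2}{\|u\|_\lambda^2}.$$
The function $1/L_\lambda$ is the regularized Christoffel function [18] of the measure $w\Pi$. Define
$$\Lambda(\lambda)=\inf_{x\in T}\frac{\eta(x)^2}{L_\lambda(x)}=\inf_{|u|_\eta=1}\|u\|_\lambda^2,\qquad D(\lambda)=\Pi(wL_\lambda),$$
$$\Delta(\lambda)=\inf\big\{\Pi(w(g-f_*)^2)+\lambda\|g\|^2:\ g\in\mathcal H,\ |g-f_*|_\eta\le\tfrac12\big\}.$$
Thus $\Delta$ is an approximation error and $D\le1/\Lambda$ is an effective dimension.

**Theorem 2.** *Assume (a).*

*(i) There is a numerical constant $c>0$ such that, if $\Delta(\lambda)+D(\lambda)/n\le c\Lambda(\lambda)$, then*
$$\mathbb E\,\mathcal E_n\le\mathbb P\{\mathcal E_n>0\}\le2\exp\{-cn\Lambda(\lambda)\}.$$

*(ii) There are $c_F,C_F>0$, depending only on $F$, with the following property. If $\Delta(\lambda)+(D(\lambda)+1)/n\le c_F\Lambda(\lambda)$, and $\lambda'>0$ satisfies $\Lambda(\lambda')/\lambda'\le c_F\Lambda(\lambda)/\lambda$, then*
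$$\mathbb P\{\mathcal E_n>0\}\ge\tfrac14\exp\{-C_Fn\Lambda(\lambda')\}.$$

If $\Lambda(\lambda)\asymp\lambda^a$ with $a<1$ as $\lambda\to0$, then $\lambda'$ can be a constant multiple of $\lambda$, and the two exponents have the same order.

To compare Theorem 2 with [13], note first that $\Lambda(\lambda)/\lambda\to\infty$ as $\lambda\to0$. Indeed, fix $r>0$. By compactness of $T$ and continuity of the kernel, there is $\pi_r>0$ such that every $x\in T$ has a neighborhood of measure at least $\pi_r$ on which $|u-u(x)|\le r\|u\|$ for all $u$. Then $|u(x)|\le(\Pi u^2/\pi_r)^{1/2}+r\|u\|$, so
$$\lambda L_\lambda(x)\le\frac{\lambda}{\pi_r\min_Tw}+r^2 .$$

Now impose the assumptions of [13]. Then $\Delta(\lambda)\le\lambda\|f_*\|^2$. Let $\sigma_j$ be the eigenvalues of the form $\Pi u^2$ on $\mathcal H$, in decreasing order. The unit ball of $\mathcal H$ contains a $j$-dimensional $L_2(\Pi)$-ball of radius $\sqrt{\sigma_j}$, so the entropy condition gives $\sigma_j\le C_\rho A^2j^{-2/\rho}$. For $\lambda\ge(A^\rho/n)^{2/(2+\rho)}$ it follows that
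$$D(\lambda)\le\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\le C_\rho A^\rho\lambda^{-\rho/2}\le C_\rho n\lambda .$$
Hence Theorem 2(i) applies to every $\lambda$ allowed in [13] that is below some constant $\lambda_1(\mathcal H,P)>0$, and it gains the unbounded factor $\Lambda(\lambda)/\lambda$. We claim no improvement for $\lambda>\lambda_1$, where the exponent of [13] is already of order $n$.

**Example.** Take the Gaussian kernel $e^{-|x-x'|^2/2}$ on $S\subset\mathbb R^d$. Assume (a), and let $T$ be a finite union of convex bodies on which $\Pi$ has a density between two positive constants. Suppose that $f_*$ extends to a function in $\mathcal H^t(\mathbb R^d)$ with $t>2d$. Put $k=\lceil\log(1/\lambda)\rceil$.

Directional derivatives of order $j$ of (the minimal norm extension of) $u\in\mathcal H$ are bounded by $(2^jj!)^{1/2}\|u\|$. So $u$ is within $Ce^{-k}\|u\|$ on $T$ of its Taylor polynomial $\pi$ of degree $k$. Markov's inequality for polynomials gives $\sup_T|\pi|\le Ck^d\|\pi\|_{L_2(T)}$. Hence $\Lambda(\lambda)\ge ck^{-2d}$. Truncating the Fourier transform of $f_*$ at radius $\sqrt k$ gives $\Delta(\lambda)\le C(k^{-t}+\sqrt\lambda)$ for small $\lambda$. Thus the choice $\lambda=1/n$ yields, for large $n$,
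$$\mathbb E\,\mathcal E_n\le2\exp\{-cn/\log^{2d}n\}.$$
An exponent of order $n\lambda$ gives no convergence for this choice.

## 3 Proofs

We write $Q\varphi$ or $Q[\varphi]$ for $\int\varphi\,dQ$, and $P_n,\Pi_n$ for the empirical measures. Two standard inequalities will be used.

The first is Talagrand's inequality [4]. Let $Z=\sup_\varphi|(P_n-P)\varphi|$, where the supremum is over a class, separable in the uniform norm, with $|\varphi|\le b$ and $P\varphi^2\le\sigma^2$. With probability at least $1-e^{-t}$,
$$Z\le2\,\mathbb EZ+C\big(\sigma\sqrt{t/n}+bt/n\big).\tag{2}$$
The second follows from data processing for the Kullback–Leibler divergence. If $\mathbb P'$ denotes sampling from $P'$, then for every event $\mathcal A$,
$$\mathbb P'(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le n\,\mathrm{KL}(P'|P)+\log2.\tag{3}$$

We also use that $\theta'=(1-\theta^2)/2$, and that $\log\theta'$ and $\log(1\pm\theta)$ are 1-Lipschitz.

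For a finite measure $Q$ on $T\times\{-1,1\}$, let $Q_X$ be its marginal on $T$, and let $f_Q$ minimize $Q[\ell(yf)]+\lambda\|f\|^2$. Thus $\hat f_n=f_{P_n}$. The function $f_Q$ is characterized by
$$Q[(y-\theta(f_Q))v]=4\lambda\langle f_Q,v\rangle\qquad\forall v\in\mathcal H.\tag{4}$$

Until the proof of Theorem 2, we assume (a)–(c) and take $h$ small. Constants $c,C$ may depend on the quantities listed in Theorem 1(ii). We first show that $f_Q-f_*$ splits into a uniformly small part and a part of bounded energy. This lets us pass to the limit (1) after magnifying by $1/h$. A large deviation argument then finishes the proof.

### Deterministic estimates

Let $\mathcal Z$ be a maximal $h/4$-separated subset of $T$, and let $T_z$, $z\in\mathcal Z$, be the corresponding Voronoi partition of $T$. Each cell lies within distance $h/4$ of its center and has volume of order $h^d$. Put
$$[v]_z^2=h^{-d}\int_{B(z,h)}\big(v^2+\lambda|\nabla^sv|^2\big).$$
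Sobolev's inequality gives $\sup_{B(z,h)}|v|\le C[v]_z$. We begin with a sampling inequality of a familiar type (cf. [16]).

**Lemma 1.** *Let $K$ be large enough and $Kr$ small enough. For all $z\in T$ and $u\in\mathcal H$ there is $x\in T$ such that $B(x,r)\subset B:=B(z,Kr)$ and*
$$\sup_B|u|\le C\inf_{B(x,r)}|u|+C(Kr)^{s-d/2}\|\nabla^su\|_{L_2(B)}.$$

*Proof.* By the Poincaré and Sobolev inequalities, there is a polynomial $\pi$ of degree less than $s$ for which $\sup_B|u-\pi|$ is bounded by the last term. The set $T\cap B(z,Kr/2)$ contains a ball of radius $cKr$. By equivalence of norms on polynomials, it contains a point $x$ with $|\pi(x)|\ge c\sup_B|\pi|$. For the same reason, $|\nabla\pi|\le C(Kr)^{-1}\sup_B|\pi|$ on $B$. For large $K$ we get $|\pi|\ge\frac c2\sup_B|\pi|$ on $B(x,r)$, and the claim follows. ∎

The next lemma is an auxiliary bound on the equivalent kernel. Related estimates appear in [8] for univariate splines, in [9] for interpolation on manifolds without boundary, and in [11] for kernel ridge regression. We need a version that holds up to $\partial T$ and is uniform in the weighting measure. The boundary step uses the compactness method of Avellaneda and Lin [3]. Put $t(x)=h+\mathrm{dist}(x,T)$.

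**Lemma 2.** *Fix $\kappa>0$ and $R\ge0$. Let $\mu$ be a finite measure on $T$ with $\mu(B(x,h))\ge\kappa h^d$ for all $x\in T$. Put $\langle u,v\rangle_\mu=\int uv\,d\mu+\lambda\langle u,v\rangle$. Let $\mathrm{dist}(x^\circ,T)\le Rh$, and define $G\in\mathcal H$ by $\langle G,v\rangle_\mu=v(x^\circ)$ for all $v$. Then, for $h\le c$,*
$$h^d\sum_{z\in\mathcal Z}[G]_z+h^s\sum_{|\alpha|\le s}\int_S|D^\alpha G|\,\frac ht\,dx\le C,$$
*where $c$ and $C$ may also depend on $\kappa$ and $R$.*

*Proof.* Let $E_u$ be the measure $u^2d\mu+\lambda\sum_{|\alpha|\le s}(D^\alpha u)^2dx$. Fix a large $K>R$. Lemma 1 with $r=h$ gives
$$\sup_{B(z,Kh)}u^2\le Ch^{-d}E_u(B(z,Kh)),\qquad z\in T.\tag{5}$$
Integrating over $z$, we obtain
$$\int_{T\cap B(x,r)}u^2\le CE_u(B(x,r+Kh)).\tag{6}$$
Call $u$ a *solution* in a ball if $\langle u,v\rangle_\mu=0$ for every $v$ compactly supported in that ball.

*Step 1: interior decay.* A solution in $B(x,2r)\subset S$ satisfies the Caccioppoli inequality
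$$E_u(B(x,r))\le C\lambda r^{-2s}\int_{B(x,2r)}u^2,\tag{7}$$
with $C$ independent of $\mu$. To see this, take a smooth cutoff $\chi$ at scale $r$, equal to 1 on $B(x,r)$ and supported in $B(x,2r)$. Put $I_j=r^{2j}\int_{B(x,2r)}\chi^{2j}|\nabla^ju|^2$. Testing with $\chi^{2s}u$ and using Leibniz's rule gives
$$E_u(B(x,r))+\lambda r^{-2s}I_s\le C\lambda r^{-2s}\Big(\sum_{j\le s}I_j\Big)^{1/2}\Big(\sum_{j<s}I_j\Big)^{1/2}.$$
Integration by parts gives $I_j\le CI_{j-1}^{1/2}(I_j+I_{j+1})^{1/2}$ for $0<j<s$. By induction, $\sum_{j<s}I_j\le\gamma I_s+C_\gamma I_0$ for every $\gamma>0$, and (7) follows.

By (6) and (7), a solution in $B(x,r)\subset T$ with $r\ge2Kh$ satisfies
$$E_u(B(x,r/4))\le C(h/r)^{2s}E_u(B(x,r)).\tag{8}$$

*Step 2: boundary decay.* We claim that there are $\tau\in(0,1/4)$ and $K_1,r_1>0$ such that
$$E_u(B(x,\tau r))\le\tau^{d-1/4}E_u(B(x,r))\tag{9}$$
whenever $x\in\partial T$, $K_1h\le r\le r_1$ and $u$ is a solution in $B(x,r)$.

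Fix $\tau$ and suppose that no $K_1,r_1$ work. Then (9) fails along a sequence of tuples $(h,\mu,x,r,u)$ with $r\to0$ and $h/r\to0$. Normalize so that $E_u(B(x,r))=\lambda r^d$, and put $v(\xi)=r^{-s}u(x+r\xi)$. Write $B_a=B(0,a)$. Along a subsequence, $(T-x)/r$ converges locally to a half-space $\Gamma$ with $0\in\partial\Gamma$. By the normalization and (6),
$$\int_{B_1}|\nabla^sv|^2\le1,\qquad\int_{B_{3/4}\cap(T-x)/r}v^2\le C(h/r)^{2s}\to0 .$$
The second domain eventually contains a fixed ball. By Poincaré's inequality, the functions $v$ are therefore bounded in $\mathcal H^s(B_1)$. A subsequence converges weakly in this space, and strongly in $L_2$, to some $v_\infty$.

The limit vanishes on $\Gamma\cap B_{3/4}$, so $\|v_\infty\|_{\mathcal H^s(B_{3/4})}\le C$. After rescaling, the lower order terms of the equation carry positive powers of $r$. Hence $\sum_{|\alpha|=s}D^{2\alpha}v_\infty=0$ in $B_{3/4}\setminus\Gamma$, with zero Dirichlet data on the flat boundary. This operator is strongly elliptic and has constant coefficients. By boundary regularity [1, Section 9], $v_\infty$ is smooth up to the flat boundary, and its $C^s$ norm on $B_{1/2}\setminus\Gamma$ is at most $C\|v_\infty\|_{\mathcal H^s(B_{3/4})}$. Thus $|v_\infty(\xi)|\le C|\xi|^s$ on $B_{1/2}$. Now (7) yields
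$$\tau^{d-1/4}\le\limsup\frac{E_u(B(x,\tau r))}{\lambda r^d}\le C\tau^{-2s}\int_{B_{2\tau}}v_\infty^2\le C\tau^d,$$
with $C$ independent of $\tau$. For small $\tau$ this is impossible, which proves the claim.

*Step 3: decay of $G$.* Let $\bar x$ be a point of $T$ nearest to $x^\circ$. Let $u$ be a solution in $B(\bar x,r)$, where $h\le r\le r_1$. Put $r'=(h\vee\mathrm{dist}(\bar x,\partial T))\wedge r$. Then
$$E_u(B(\bar x,Kh))\le C\Big(\frac h{r'}\Big)^{d-1/4}E_u(B(\bar x,Kr'))\le C\Big(\frac hr\Big)^{d-1/4}E_u(S).$$
The first inequality is trivial if $r'<4Kh$, and otherwise follows from (8) because $2s>d$. The second is trivial if $r/r'$ is below a large constant. Otherwise it follows by iterating (9) at the boundary point nearest to $\bar x$, from radius $r/2$ down to a radius of order $(K+K_1+1)r'$. By (5),
$$u(x^\circ)^2\le Ch^{-d}(h/r)^{d-1/4}E_u(S).$$

Let $O=S\setminus B(\bar x,r)$. Define $u$ by requiring $\langle u,v\rangle_\mu$ to equal $\langle G,v\rangle_\mu$ with all integrals restricted to $O$. This $u$ is a solution in $B(\bar x,r)$. It satisfies $E_u(S)\le E_G(O)$ and $u(x^\circ)=\langle u,G\rangle_\mu=E_G(O)$. Therefore
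$$E_G(S\setminus B(\bar x,r))\le Ch^{-d}(h/r)^{d-1/4}.\tag{10}$$
Since $S$ is bounded, (10) extends to $r>r_1$. Also $E_G(S)=G(x^\circ)$, so (5) gives $E_G(S)\le Ch^{-d}$.

*Step 4: summation.* Put $b(x)=1+|x-\bar x|/h$ and $\sigma(x)=1+\mathrm{dist}(x,\partial T)/h$. Define the weight
$$W=b^{d-1/2}(b\wedge\sigma)^2\ \text{ on }T,\qquad W=b^{d-1/2}\ \text{ off }T.$$
Summing (10) over dyadic radii gives $\int b^{d-1/2}dE_G\le Ch^{-d}$.

Cover the part of $T$ where $b\wedge\sigma>4K+1$ by Whitney balls $B(x_j,r_j/4)$ centered in that part. Here $r_j$ is half the distance from $x_j$ to $\partial T\cup\{\bar x\}$, and the balls $B(x_j,r_j)$ have bounded overlap. On each of the latter balls, $G$ is a solution, $b$ varies by a bounded factor, and $b\wedge\sigma\le Cr_j/h$. So (8) absorbs the factor $(b\wedge\sigma)^2$, and
$$\int W\,dE_G\le Ch^{-d}.\tag{11}$$

The points of a ball of radius $r$ that lie within distance $a$ of $\partial T$ have volume at most $Car^{d-1}$. Hence $\int_{B(\bar x,r)}\sigma^{-2}\le Chr^{d-1}$, and another dyadic summation gives
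$$\int_S\frac{(h/t)^2}{W}\le\int_Sb^{1/2-d}(b^{-2}+\sigma^{-2})\le Ch^d.\tag{12}$$
The Cauchy–Schwarz inequality, (11) and (12) bound the second sum in the lemma.

For the first sum, (5) gives $[G]_z^2\le Ch^{-d}E_G(B(z,Kh))$. These balls have bounded overlap, and $W$ varies by a bounded factor on each. Hence $\sum_zW(z)[G]_z^2\le Ch^{-2d}$ by (11), and $\sum_z1/W(z)\le C$ by (12). The Cauchy–Schwarz inequality completes the proof. ∎

We measure the deviation of $Q$ from $P$ on a cell by
$$\zeta_z(Q)=h^{-d}\sup\big\{|(Q-P)[vI_{T_z}]|:\ [v(\cdot,1)]_z^2+[v(\cdot,-1)]_z^2\le1\big\}.$$
In particular, $|Q_X(T_z)-\Pi(T_z)|\le Ch^d\zeta_z$. Suppose that $h+\omega(h)\le\varepsilon\le1$ and $|g-f_*|\le C\varepsilon$ on $T$. Then $\theta(g)=\eta(z)+O(\varepsilon)$ on $T_z$, so
$$\big|(Q-P)[(y-\theta(g))vI_{T_z}]\big|\le Ch^d(\zeta_z+\varepsilon)[v]_z\qquad\forall v\in\mathcal H.\tag{13}$$
Extend $f_*$ to $\mathbb R^d$ with the same modulus $\omega$ and the same bound $F$.

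**Lemma 3.** *Fix $R\ge0$. If $h+\omega(h)\le\varepsilon\le c_R$ and $\max_z\zeta_z(Q)\le\varepsilon$, then $|f_Q-f_*|\le C_R\varepsilon$ at all points within distance $Rh$ of $T$.*

*Proof.* We first smooth $f_*$. There is a smooth function $\tilde t\asymp t$ with $|D^\alpha\tilde t|\le C_\alpha t^{1-|\alpha|}$. Indeed, take the regularized distance [20, Chapter VI, Theorem 2] from $(x,h)$ to $T\times\{0\}$ in $\mathbb R^{d+1}$. For a smooth probability density $\phi$ supported in the unit ball, let
$$g(x)=\int\tilde t(x)^{-d}\phi\Big(\frac{x-x'}{\tilde t(x)}\Big)f_*(x')\,dx'.$$
Then $|g|\le F$, and $|g-f_*|\le C_R\varepsilon$ within distance $Rh$ of $T$. For $\alpha\ne0$, the derivative $D_x^\alpha$ of the kernel has integral zero in $x'$ and is bounded by $Ct^{-d-|\alpha|}$. Hence $|D^\alpha g|\le C\omega(t)t^{-|\alpha|}$. Since $\omega(t)\le\varepsilon t/h$, $h\le\varepsilon$ and $s\ge2$, we get
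$$h^s|D^\alpha g|\le C\varepsilon h/t\quad\text{on }S,\qquad0\le|\alpha|\le s.\tag{14}$$

Let $\tilde\theta$ agree with $\theta$ on $[-F-1,F+1]$ and continue affinely with matching slopes. Then $\tilde\theta'\ge c$. Let $f^\circ$ solve (4) with $\tilde\theta$ in place of $\theta$; it exists as the minimizer of a strongly convex functional. Write $\tilde\theta(f^\circ)-\theta(g)=4k(f^\circ-g)$ with a bounded function $k\ge c$.

For small $\varepsilon$, each cell has $Q_X$-mass at least $ch^d$. Hence $\mu=kQ_X$ satisfies the hypothesis of Lemma 2. Testing the equation for $f^\circ$ with $G$ gives
$$4(f^\circ-g)(x^\circ)=(Q-P)[(y-\theta(g))G]+\Pi[(\eta-\theta(g))G]-4\lambda\langle g,G\rangle .$$
By (13), (14) and Lemma 2, each term on the right is $O(\varepsilon)$. In particular, $|f^\circ|\le F+1$ on $T$ for small $\varepsilon$. So $f^\circ$ solves (4) itself, and $f^\circ=f_Q$. ∎

A mistake requires deviations that are not small, so Lemma 3 alone cannot give the constant $\beta$. The next lemma allows large deviations, including empty cells and cells with all labels reversed.

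**Lemma 4.** *Fix $M\ge1$. Suppose that $h+\omega(h)\le\varepsilon\le c_M$ and*
$$\sum_{z:\ \zeta_z(Q)>\varepsilon}\zeta_z(Q)^2\le M^2.\tag{15}$$
*Let $\tilde Q$ equal $P$ on the cells with $\zeta_z>\varepsilon$, and $Q$ on the others. Then $u=f_Q-f_{\tilde Q}$ satisfies*
$$\int_Tu^2+\lambda\|u\|^2\le C_Mh^d .$$

*Proof.* Write $\sum'$ for a sum over the cells with $\zeta_z>\varepsilon$. Define the measure
$$e=h^{-d}\Big[(u^2\wedge|u|)\,dQ_X+\lambda\sum_{|\alpha|\le s}(D^\alpha u)^2dx\Big].$$
Subtracting the equations (4) for $Q$ and $\tilde Q$, with $v=u$, gives
$$Q[(\theta(f_{\tilde Q}+u)-\theta(f_{\tilde Q}))u]+4\lambda\|u\|^2=(Q-\tilde Q)[(y-\theta(f_{\tilde Q}))u].$$
By Lemma 3, $|f_{\tilde Q}-f_*|\le C\varepsilon$ on $T$. So the left side is at least $ch^de(S)$, and (13) gives
$$e(S)\le C\sum\nolimits'\zeta_z[u]_z.\tag{16}$$

The loss grows only linearly, so we estimate $[u]_z$ on a larger scale $Lh$, where $L=L(M)$ will be a large constant. Let $x\in T$. The cells that meet $B(x,Lh/2)$ lie in $B(x,Lh)$, and there are at most $CL^d$ of them. By (15), their total masses under $Q_X$ and $\Pi$ differ by at most $Ch^d(\varepsilon L^d+ML^{d/2})$. Thus $Q_X(B(x,Lh))\ge c(Lh)^d$ for large $L$ and small $\varepsilon$.

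Put $e_z=e(B(z,KLh))$, with $K$ from Lemma 1, and apply that lemma with $r=Lh$. The infimum $i$ appearing there satisfies $i^2\wedge i\le CL^{-d}e_z$. Hence
$$[u]_z\le CL^s\sqrt{e_z}+CL^{-d}e_z,\tag{17}$$
with $C$ independent of $L$ and $M$. Each point lies in at most $CL^d$ of the balls $B(z,KLh)$. This gives $\sum_ze_z\le CL^de(S)$. Together with (15) and the Cauchy–Schwarz inequality, it also gives $\sum'\zeta_ze_z\le CML^{d/2}e(S)$. Substituting (17) into (16), we find
$$e(S)\le CML^{s+d/2}\sqrt{e(S)}+CML^{-d/2}e(S).$$
Choose $L$ so that $CML^{-d/2}\le1/2$. Then $e(S)\le C_M$. By (17), $[u]_z^2\le C_Me_z$, and therefore $\int_Tu^2\le h^d\sum_z[u]_z^2\le C_Mh^d$. ∎

### The limit problem

**Lemma 5.** *Let $\Gamma$ be admissible at $x$.*

*(i) A Radon measure has at most one response.*

*(ii) $J(x,\Gamma)$ is unchanged if the inequality in its definition is made strict.*

*(iii) $J(x,\mathbb R^d)\le C\eta(x)^2$.*

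*Proof.* (i) Let $v$ be the difference of two responses. Let $\chi_R\ge0$ be a smooth cutoff at scale $R$, equal to 1 on $B_R$ and supported in $B_{2R}$. By approximation, (1) holds for the test function $\chi_Rv$. Since $\theta$ is increasing, $\int\nabla^sv\cdot\nabla^s(\chi_Rv)\le0$. Consequently,
$$\int_{B_R}|\nabla^sv|^2\le C\|\nabla^sv\|_{L_2(B_R^c)}\sum_{j<s}R^{j-s}\|\nabla^jv\|_{L_2(B_{2R})}.$$
The set $\Gamma$ contains half of $B_{2R}$, so Poincaré's inequality bounds the sum by $C\|v\|_V$ for $R\ge1$. Letting $R\to\infty$ gives $\nabla^sv=0$. Thus $v$ is a polynomial in $L_2(\Gamma)$, and $v=0$.

(ii) By symmetry we may assume $a:=f_*(x)>0$. Functions in $V(\Gamma)$ are continuous, and they are bounded on $\Gamma$ by Sobolev's inequality on unit balls. Let $G_0\in V(\Gamma)$ represent evaluation at $0$, and let $\psi\in V(\Gamma)$ represent $v\mapsto\int_\Gamma G_0v$. Since $G_0(0)>0$ and $0\in\Gamma$, we have $\psi(0)=\int_\Gamma G_0^2>0$. With $k=G_0-\psi$,
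$$\int\nabla^s\psi\cdot\nabla^sv=\int_\Gamma kv\qquad\forall v\in V(\Gamma).$$

Let $qm$ have finite entropy and response $u$. For $t\ge0$ define
$$u_t=u-t\psi,\qquad q_t=\frac{q\,|y-\theta(a+u)|+4t(-yk)_+/m_y}{|y-\theta(a+u_t)|}\quad\text{on }\Gamma\times\{-1,1\}.$$
Since $y-\theta$ has the sign of $y$, and $\sum_yy(-yk)_+=-k$, substitution in (1) shows that $u_t$ is a response to $q_tm$. For $t$ in a bounded interval,
$$|q_t-q|\le C't(1+q)(|\psi|+|k|),\tag{18}$$
where $C'$ may depend on $u$ and $\Gamma$. Considering $q\le2$ and $q>2$ separately, we get $\Phi(q_t)\le C''(\Phi(q)+\psi^2+k^2)$. By dominated convergence, $\mathrm{Ent}(q_tm)\to\mathrm{Ent}(qm)$ as $t\to0$. Since $u_t(0)<u(0)$ for $t>0$, this proves (ii).

(iii) Apply the same construction with $\Gamma=\mathbb R^d$, $q=1$, $u=0$ and $t=a/\psi(0)$. Then $a+u_t(0)=0$. By (18) and $\Phi(q)\le(q-1)^2$, the entropy is at most $Ca^2\le C\eta(x)^2$. ∎

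Now let $h=h_n\to0$. We say that points $x_n\in T$ *approach* $(x,\Gamma)$ if $x_n\to x$ and the indicator of $(T-x_n)/h$ converges to that of $\Gamma$, locally uniformly off $\partial\Gamma$.

Every sequence in $T$ has a subsequence that approaches an admissible pair. Indeed, $\partial T$ is $C^1$, so it is enough to make $x_n$ converge and $\mathrm{dist}(x_n,\partial T)/h$ converge in $[0,\infty]$. Conversely, every admissible pair is approached by one of the sequences $x$, $\ x-th\,\mathbf n(x)$ or $x-\sqrt h\,\mathbf n(x)$.

Given such points, let $Q^\sharp$ be $h^{-d}$ times the image of $Q$ under $(x',y)\mapsto((x'-x_n)/h,y)$. The densities of the measures $P^\sharp$ are bounded and converge almost everywhere to the density of $m$.

**Lemma 6.** *Let $x_n$ approach $(x,\Gamma)$. Let $Q_n$ satisfy (15) with a fixed $M$ and with $h+\omega(h)\le\varepsilon_n\to0$. Then, along a subsequence, $Q_n^\sharp$ converges vaguely to a measure $\nu$ that has a response $u$, and $f_{Q_n}(x_n)\to f_*(x)+u(0)$.*

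*Proof.* Every cell has $Q_n$-mass at most $CMh^d$, so the measures $Q_n^\sharp$ are vaguely precompact. Put $u_n(\xi)=(f_{Q_n}-f_{\tilde Q_n})(x_n+h\xi)$. By Lemma 4,
$$\int_{(T-x_n)/h}u_n^2+\int_{(S-x_n)/h}|\nabla^su_n|^2\le C_M .$$
By Poincaré's inequality, $u_n$ is bounded in $\mathcal H^s(B_R)$ for each $R$. A subsequence converges weakly in these spaces, and locally uniformly, to a function $u$. By lower semicontinuity, $u\in V(\Gamma)$.

Lemma 3 applies to $\tilde Q_n$. Hence $U_n(\xi):=f_{Q_n}(x_n+h\xi)$ converges locally uniformly to $f_*(x)+u$. For $v\in C_c^\infty(\mathbb R^d)$ and large $n$, equation (4) becomes
$$\int(y-\theta(U_n))v\,dQ_n^\sharp=4\sum_{|\alpha|\le s}(-1)^{|\alpha|}h^{2(s-|\alpha|)}\int U_nD^{2\alpha}v .$$
Passing to the limit gives (1). ∎

### Proof of Theorem 1

Put $N=nh^d$ and $\zeta_z=\zeta_z(P_n)$. Let $\mathcal J\subset\mathcal Z$ have at most $k$ elements. Then $h^d(\sum_{\mathcal J}\zeta_z^2)^{1/2}$ is the supremum of $|(P_n-P)\varphi|$ over the functions
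$$\varphi=\sum_{z\in\mathcal J}v_zI_{T_z},\qquad\sum_{z\in\mathcal J}\sum_y[v_z(\cdot,y)]_z^2\le1 .$$
These functions satisfy $|\varphi|\le C$ and $P\varphi^2\le Ch^d$. The supremum is also the norm of an average of independent centered vectors in a Hilbert space, each with second moment at most $Ckh^d$. Its mean is therefore at most $C(kh^d/n)^{1/2}$. By (2), with probability at least $1-e^{-t}$,
$$\Big(\sum_{z\in\mathcal J}\zeta_z^2\Big)^{1/2}\le C\Big(\sqrt{\frac kN}+\sqrt{\frac tN}+\frac tN\Big).\tag{19}$$

Taking $k=1$ and a union bound gives $\mathbb P\{\max_z\zeta_z>\varepsilon\}\le Ch^{-d}e^{-cN\varepsilon^2}$ for $\varepsilon\le1$. Let $\varepsilon$ be a small multiple of $\delta$. Off this event, Lemma 3 gives $|\hat f_n-f_*|\le\delta<|f_*|$ on $T$. This proves the probability bound in (ii). Lemma 5(iii) gives $\beta\le C\delta^2$. The inequality $\beta\ge c\delta^2$ will follow by comparing the probability bound with the lower bound in (i).

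To prove (i), it is enough to consider a sequence of pairs $(n,\lambda)$ with $h\to0$ and $N/\log(1/h)\to\infty$, and to show along a subsequence that
$$\limsup\frac1N\log\mathbb P\{\mathcal E_n>0\}\le-\beta\le\liminf\frac1N\log\mathbb E\,\mathcal E_n .$$
Indeed, a failure of (i) for all $K$ and $\lambda^+$ would produce such a sequence. We use the usual covering and change of measure arguments of large deviation theory [7]. Rate functions of Poisson type at speed $nh^d$ are familiar from kernel density estimation [14].

*Exponential tightness.* Put $\varepsilon_n=h+\omega(h)+(N^{-1}\log(1/h))^{1/4}$. Let $\mathcal T_n$ be the event that $P_n$ satisfies (15) with $\varepsilon=\varepsilon_n$. We claim that for each $A\ge1$ there is $M$ such that
$$\mathbb P(\mathcal T_n^c)\le e^{-AN}\quad\text{for large }n.\tag{20}$$
If (15) fails, then $\sum_{\mathcal J}\zeta_z^2>M^2$ for some set $\mathcal J$ of at most $k=\lceil M^2/\varepsilon_n^2\rceil$ cells. Since $k\log(1/h)=o(N)$, there are $e^{o(N)}$ such sets. So (19), with $t=2AN$ and $M$ a large multiple of $A$, proves (20).

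We also need a crude continuity bound. Comparison with $f=0$ gives $\|\hat f_n\|\le h^{-s}$. Since $s-d/2\ge1/2$, Sobolev's embedding yields
$$|\hat f_n(x)-\hat f_n(x')|\le Ch^{-s}|x-x'|^{1/2}.\tag{21}$$

*Upper bound.* Take a net in $T$ of mesh $h^{2s+2}$ with $e^{o(N)}$ points. If $\mathcal E_n>0$, then (a) and (21) show that $\eta\hat f_n\le Ch$ at some point of the net. Hence there are deterministic points $x_n\in T$ such that
$$\mathbb P\{\mathcal E_n>0\}\le e^{o(N)}\,\mathbb P(\mathcal A_n),\qquad\mathcal A_n=\{\eta(x_n)\hat f_n(x_n)\le Ch\}.$$
Pass to a subsequence along which $x_n$ approaches an admissible pair $(x,\Gamma)$, and take $A=\beta+1$ in (20).

Let $\mathcal K_n$ be the set of values of $P_n^\sharp$ on $\mathcal A_n\cap\mathcal T_n$. All these sets lie in one vaguely compact metrizable set. So the set $\mathcal K$ of subsequential limits of sequences $\nu_n\in\mathcal K_n$ is compact. By Lemma 6, each $\nu\in\mathcal K$ has a response with $\eta(x)(f_*(x)+u(0))\le0$. Hence $\mathrm{Ent}(\nu)\ge\beta$ on $\mathcal K$.

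We use the standard variational formula
$$\mathrm{Ent}(\nu)=\sup_{\varphi\in C_c}\Big\{\int\varphi\,d\nu-\int(e^\varphi-1)\,dm\Big\}.$$
Given $\gamma>0$, it shows that $\mathcal K$ is covered by finitely many of the open sets
$$O_\varphi=\Big\{\nu:\int\varphi\,d\nu-\int(e^\varphi-1)\,dm>\beta-\gamma\Big\}.$$
By the definition of $\mathcal K$, the same sets cover $\mathcal K_n$ for large $n$. Moreover,
$$\mathbb E\exp\Big\{N\int\varphi\,dP_n^\sharp\Big\}=\Big(1+h^d\int(e^\varphi-1)\,dP^\sharp\Big)^n\le\exp\Big\{N\int(e^\varphi-1)\,dm+o(N)\Big\}.$$
By Markov's inequality, $\mathbb P\{P_n^\sharp\in O_\varphi\}\le e^{-(\beta-\gamma)N+o(N)}$. Summing over the finite cover, adding (20) and letting $\gamma\to0$ proves the upper bound.

*Lower bound.* Fix $\gamma\in(0,1/2)$. By Lemma 5(ii), there are an admissible pair $(x,\Gamma)$ and a measure $\nu=qm$ with response $u$ such that
$$\mathrm{Ent}(\nu)\le\beta+\gamma,\qquad\eta(x)(f_*(x)+u(0))<0 .$$
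Set $q=1$ off $\Gamma$, and let $x_n$ approach $(x,\Gamma)$. Define a probability measure $P'$ by
$$\frac{dP'}{dP}(x',y)=\frac1{Z_n}\,q\Big(\frac{x'-x_n}h,y\Big),$$
where $Z_n$ is the normalizing constant. By dominated convergence, $\int\Phi(q)\,dP^\sharp\to\mathrm{Ent}(\nu)$. Jensen's inequality gives $\Phi(Z_n)\le h^d\int\Phi(q)\,dP^\sharp\to0$, so $Z_n\to1$. Therefore
$$n\,\mathrm{KL}(P'|P)=\frac n{Z_n}\Big(h^d\int\Phi(q)\,dP^\sharp-\Phi(Z_n)\Big)\le(\beta+\gamma+o(1))N.\tag{22}$$

Under $\mathbb P'$, for each $\varphi\in C_c$, the mean of $\int\varphi\,dP_n^\sharp$ tends to $\int\varphi\,d\nu$, and its variance is $O(1/N)$. So $P_n^\sharp\to\nu$ vaguely in probability. By (3), (20) and (22), we can choose $A$ so large that $\mathbb P'(\mathcal T_n^c)\le\gamma$ for large $n$. Hence there are events $\mathcal B_n\subset\mathcal T_n$, with $\mathbb P'(\mathcal B_n)\ge1-2\gamma$ for large $n$, on which the distance from $P_n^\sharp$ to $\nu$ in a metric for vague convergence tends to zero uniformly.

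By Lemma 6 and the uniqueness in Lemma 5(i), $\hat f_n(x_n)\to f_*(x)+u(0)$ uniformly on $\mathcal B_n$. By (21), on this event $\hat f_n$ has the wrong sign throughout $T\cap B(x_n,h^{2s+2})$ for large $n$. So the excess risk under $P$ is at least $e^{-o(N)}$ on $\mathcal B_n$. Finally, (3) and (22) give
$$\mathbb E\,\mathcal E_n\ge e^{-o(N)}\,\mathbb P(\mathcal B_n)\ge\exp\Big\{-\frac{\beta+\gamma+o(1)}{1-2\gamma}\,N\Big\}.$$
Letting $\gamma\to0$ completes the proof. ∎

### Proof of Theorem 2

We localize on an ellipsoid within which the curvature of the loss changes by a bounded factor. This idea comes from the self-concordant analysis of Marteau-Ferey, Ostrovskii, Bach and Rudi [15], who also suggested that it should extend to $f_*\notin\mathcal H$.

Write $\Lambda,D,\Delta$ for the values at $\lambda$. Let $v\in\mathcal H$ satisfy $|v|\le b$ on $T$, and put $f=f_*+v$. Let $P'$ have marginal $\Pi$ and regression function $\theta(f)$. We claim that, for some $\kappa=\kappa(b)\in(0,1)$,
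$$\Delta+\frac Dn+\lambda\|v\|^2\le\kappa\Lambda\quad\Longrightarrow\quad\mathbb P'\{|\hat f_n-f|_\eta>3/2\}\le2e^{-\kappa n\Lambda}.\tag{23}$$

Choose $g_0$ in the definition of $\Delta$ with value at most $2\kappa\Lambda$, and put $g=g_0+v$. Consider $u$ on the sphere $\|u\|_\lambda^2=\Lambda$. There $|u|\le|\eta|\le1$ on $T$. Twice the derivative of the empirical objective at $g+u$, in the direction $u$, equals
$$\Psi(u)=\Pi_n[(\theta(g+u)-\theta(g))u]+4\lambda\|u\|^2+P_n[(\theta(g)-y)u]+4\lambda\langle g,u\rangle .$$
Since $\log\theta'$ is 1-Lipschitz and $\theta'(f_*)=w/2$, the first term is at least $c_b\Pi_n(wu^2)$. For the same reason, $|\theta(g)-\theta(f)|\le C_bw|g_0-f_*|$, and the conditional second moment of $\theta(g)-y$ under $P'$ is at most $C_bw$. By the Cauchy–Schwarz inequality,
$$|P'[(\theta(g)-y)u]|+4\lambda|\langle g,u\rangle|\le C_b\sqrt\kappa\,\Lambda .$$

The classes $\{(\theta(g)-y)u\}$ and $\{wu^2\}$ are bounded by 2 and have second moments at most $C_b\Lambda$. For both, the expected supremum of $|P_n-P'|$ is at most $C_b(\Lambda D/n)^{1/2}$. To see this, let $k_x$ represent evaluation at $x$ for the norm $\|\cdot\|_\lambda$, so that $\|k_x\|_\lambda^2=L_\lambda(x)$. For the first class, average the vectors $(\theta(g(x))-y)k_x$, whose second moment is at most $C_bD$. For the second, average the operators $w(x)k_x\otimes k_x$, whose mean squared Hilbert–Schmidt norm is $\Pi(w^2L_\lambda^2)\le D/\Lambda$.

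Apply (2) to both classes with $t=\kappa n\Lambda$. With probability at least $1-2e^{-t}$, we get $\Psi\ge(c_b-C_b\sqrt\kappa)\Lambda$ on the whole sphere. This is positive for small $\kappa$. By convexity, $\|\hat f_n-g\|_\lambda^2\le\Lambda$, so $|\hat f_n-g|_\eta\le1$. Since $|g-f|_\eta\le1/2$, this proves (23).

Taking $v=0$ and using $|f_*|\ge2|\eta|$ gives (i).

For (ii), choose $u$ with $|u|_\eta=1$ and $\|u\|_{\lambda'}^2\le2\Lambda(\lambda')$. Changing its sign if necessary, we may assume that $O=\{x\in T:u/\eta>1/2\}$ is nonempty. This set is open in $T$, so $\Pi(O)>0$. Take $v=-2(F+4)u$ and $b=2(F+4)$. Since $f_*/\eta\le F+2$, we have $f/\eta<-2$ on $O$. Also
$$\lambda\|v\|^2\le2b^2\lambda\Lambda(\lambda')/\lambda'\le2b^2c_F\Lambda .$$
For small $c_F$, (23) applies. Since $n\Lambda\ge1/c_F$, it shows that $\eta\hat f_n<0$ on $O$ with $\mathbb P'$-probability at least $1/2$.

The divergence between two Bernoulli laws is the Bregman divergence of $\log(1+e^t)$ at their logits, and the second derivative of this function is $\theta'/2$. Hence
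$$\mathrm{KL}(P'|P)\le e^b\,\Pi(wv^2)/8\le C_F\Lambda(\lambda').$$
Inequality (3) now gives (ii). ∎
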